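# A short proof of the rank characterization of block GMRES stagnation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soodhalter showed that, in exact arithmetic and without block Arnoldi breakdown, the rank of the $j$th block Hessenberg matrix determines how many directions of the $j$th block Arnoldi vector enter the block GMRES update. We prove this by applying the rank–nullity theorem to one orthogonal projector, with no factorization of the Hessenberg matrix. The proof also covers breakdown when dependent vectors are discarded. As in the original proof, directions are counted by projecting the update onto the range of the Arnoldi block. The original statement says "intersection", and we show that it is false if read literally. The same projector gives short proofs of the accompanying results on block FOM and principal angles. When dependent vectors are replaced, the rank equality can fail, and we prove two inequalities in its place.

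**Key words.** Block Krylov subspace methods, GMRES, FOM, stagnation, principal angles

**AMS subject classifications.** 65F10, 15A03

## 1. Introduction

GMRES [9] and the Full Orthogonalization Method (FOM) [8] draw approximate solutions of a linear system from the same Krylov subspace. Brown [1] proved that GMRES makes no progress at an iteration precisely when the Hessenberg matrix defining FOM is singular. Both methods have block versions [8, Section 6.12] for

$$AX=B,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times L}.$$

The central result of Soodhalter [10, Theorem 18] extends Brown's theorem to this setting. Let $H_j$ be the square block Hessenberg matrix, $V_j$ the $j$th block Arnoldi vector, and $S=X_j^{(G)}-X_{j-1}^{(G)}$ the block GMRES update. If the block Arnoldi process has not broken down, then

$$\operatorname{rank}H_j=(j-1)L+r\quad\Longleftrightarrow\quad\operatorname{rank}(V_j^*S)=r. \tag{1}$$

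The right-hand side says that the orthogonal projection of the range of $S$ onto the range of $V_j$ has dimension $r$. In [10] this projection is written as the intersection of the two ranges. The proof there computes the rank of the coefficient of $V_j$ in $S$, so (1) is what it establishes. With a literal intersection both implications are false (Section 4.1).

The proof in [10] compares the QR-factorizations of the square and rectangular Hessenberg matrices. It follows the ranks of several $L\times L$ blocks through a CS-decomposition, and it uses a result of Robbé and Sadkane [7] on the rank of the block residual.

Our proof needs none of these. We project the range of the previous residual orthogonally onto the current constraint space. The image is the range of $AS$, the kernel is a copy of the null space of $H_j^*$, and counting dimensions gives the rank formula. The complete argument consists of (3), Lemma 1 and Theorem 2.

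Section 2 recalls the two methods and related work. Section 3 proves (1) and then recovers the other theorems of [10] on block FOM and principal angles. Section 4 gives three exact examples showing why the statements take the form they do, and Section 5 concludes.

We assume exact arithmetic. Range and null space are denoted by $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and $e_i$ is the $i$th coordinate vector. A matrix lies in a subspace, or is orthogonal to it, if all its columns are.

## 2. Background

### 2.1. Block Krylov subspaces

Given $X_0$, put $F_0=B-AX_0$, $\mathbb K_0=\{0\}$, and

$$\mathbb K_j=\mathcal R\big([F_0,\ AF_0,\ \dots,\ A^{j-1}F_0]\big)=\mathcal R(F_0)+A\mathbb K_{j-1}. \tag{2}$$

The block Arnoldi process produces $W_j=[V_1,\dots,V_j]$, where the columns of $V_i$ are an orthonormal basis of $\mathbb K_i\cap\mathbb K_{i-1}^\perp$. We write $H_j=W_j^*AW_j$ and $\overline H_j=W_{j+1}^*AW_j$, so that $AW_j=W_{j+1}\overline H_j$.

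There is *no breakdown before iteration $j$* if $\dim\mathbb K_j=jL$. Otherwise our definition of $V_i$ amounts to discarding dependent vectors. Replacing them is treated in Section 3.2.

**Standing assumption.** The matrix $A$ is injective on $\mathbb K_j$. This holds if $A$ is nonsingular, and for any $A$ if $\dim\mathbb K_{j+1}=(j+1)L$.

The block GMRES iterate $X_j^{(G)}$ and the block FOM iterate $X_j^{(F)}$ differ from $X_0$ by matrices in $\mathbb K_j$. They are determined by

$$B-AX_j^{(G)}\perp A\mathbb K_j\qquad\text{and}\qquad B-AX_j^{(F)}\perp\mathbb K_j .$$

The first always exists, with $X_0^{(G)}=X_0$. The second is defined when $H_j$ is nonsingular.

### 2.2. Earlier work on the two methods

For $L=1$, Brown's theorem is accompanied by the identity

$$x_j^{(G)}=c_j^2x_j^{(F)}+s_j^2x_{j-1}^{(G)},$$

valid for nonsingular $H_j$, where $c_j$ and $s_j$ are the moduli of the $j$th Givens cosine and sine [8, Section 6.5]. Eiermann and Ernst [2] developed the single-vector theory through orthogonal projections and angles between subspaces, and we take that viewpoint from them. The scalar form of (1), in terms of the last GMRES coefficient, also appears in [6].

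For $L>1$, Kubínová and Soodhalter [4] use block Givens transformations to obtain a peak–plateau relation between the residuals of the two methods. They refer to [10] for the rank of the update. Soodhalter [11] uses that relation to connect stagnation along a direction with nonexistence of the block FOM iterate.

The decomposition (2) underlies the Simpler GMRES method of Walker and Zhou [12] and its block version [5]. The link between the rank of the residual and breakdown, which is implicit in Lemma 1, is studied in [7]. These ingredients are therefore known. Our contribution is the short derivation of the block theorems from them.

## 3. Main Results

Fix $j\ge1$ and abbreviate

$$F=B-AX_{j-1}^{(G)},\qquad S=X_j^{(G)}-X_{j-1}^{(G)},\qquad \mathbb U=\mathbb K_j\cap(A\mathbb K_{j-1})^\perp .$$

Let $P$ be the orthogonal projector onto $A\mathbb K_j$. The matrix $AS$ lies in $A\mathbb K_j$, and the new residual $F-AS$ is orthogonal to that space. Hence

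$$AS=PF. \tag{3}$$

### 3.1. The case in which no basis vectors are replaced

**Lemma 1.** *We have $\mathcal R(F)=\mathbb U$ and $\dim\mathbb U=\dim\mathbb K_j-\dim\mathbb K_{j-1}$.*

*Proof.* Since $F-F_0$ lies in $A\mathbb K_{j-1}$, (2) gives $\mathbb K_j=\mathcal R(F)+A\mathbb K_{j-1}$. The two summands are orthogonal by the definition of $X_{j-1}^{(G)}$, and the second has dimension $\dim\mathbb K_{j-1}$. ∎

**Theorem 2.** *If $A$ is injective on the block Krylov subspace $\mathbb K_j$, then*

$$\operatorname{rank}H_j=\dim\mathbb K_{j-1}+\operatorname{rank}S\qquad\text{and}\qquad\mathcal N(V_j^*S)=\mathcal N(S).$$

*Proof.* Consider the restriction of $P$ to $\mathbb U$. By Lemma 1 and (3), its image is $\mathcal R(AS)$, which has dimension $\operatorname{rank}S$.

Its kernel is $\mathbb K_j\cap(A\mathbb K_j)^\perp$, because $A\mathbb K_{j-1}\subseteq A\mathbb K_j$. A vector $W_jy$ is orthogonal to $A\mathbb K_j$ exactly when $(AW_j)^*W_jy=H_j^*y=0$. So the kernel is $W_j\,\mathcal N(H_j^*)$, which has dimension $\dim\mathbb K_j-\operatorname{rank}H_j$. The rank–nullity theorem gives

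$$\dim\mathbb K_j-\dim\mathbb K_{j-1}=\operatorname{rank}S+\dim\mathbb K_j-\operatorname{rank}H_j,$$

which is the first claim.

If $V_j^*Sc=0$, then $Sc\in\mathbb K_{j-1}$, so $ASc\perp Fc$. By (3), $\|ASc\|^2=(ASc)^*Fc=0$, and thus $Sc=0$. The reverse inclusion is trivial. ∎

Taking $\dim\mathbb K_j=jL$ gives (1), together with the criterion for total stagnation [10, Corollary 19].

**Corollary 3.** *Suppose there is no breakdown before iteration $j$, and let $0\le r\le L$. The following are equivalent:*

1. *$\operatorname{rank}H_j=(j-1)L+r$;*
2. *the orthogonal projection of $\mathcal R(S)$ onto $\mathcal R(V_j)$ has dimension $r$, that is, $\operatorname{rank}(V_j^*S)=r$;*
3. *$\operatorname{rank}S=r$.*

*In particular, $X_j^{(G)}=X_{j-1}^{(G)}$ if and only if $\operatorname{rank}H_j=(j-1)L$.*

The projection in item 2 equals $(\mathcal R(S)+\mathbb K_{j-1})\cap\mathcal R(V_j)$, so the intersection in [10] is correct when taken modulo $\mathbb K_{j-1}$. Partial stagnation can be read from (3): column $i$ of the iterate is unchanged if and only if $Fe_i\perp A\mathbb K_j$.

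We turn to block FOM. When $H_j$ is singular, the generalized iterate is $\widetilde X_j^{(F)}=X_0+W_jY$. Here $Y$ is the least squares solution of $H_jY=W_j^*F_0$ whose last block has the smallest Frobenius norm; cf. [4, (2.6)].

This is the iterate used in the proofs of [10]. The formulas of [10, Lemmas 10 and 12] take the minimum norm least squares solution of the last block row of the triangularized system and solve the other rows exactly. The result is identified there with $H_j^\dagger W_j^*F_0$, but the two can differ, and the next theorem fails for the Moore–Penrose choice (Section 4.2).

Put $\widetilde S=\widetilde X_j^{(F)}-X_{j-1}^{(G)}$, $\Pi=W_jW_j^*$, and $\mathbb M=\{z\in\mathbb K_j:\Pi Az=0\}$. For $c\in\mathbb C^L$, the vector $s=\widetilde Sc\in\mathbb K_j$ satisfies

$$Fc-\Pi As\perp A\mathbb K_j\qquad\text{and}\qquad V_j^*s\perp V_j^*\mathbb M. \tag{4}$$

For $c=e_i$ these are the normal equations of the two minimizations, and they extend to all $c$ by linearity. They determine $s$ uniquely. Indeed, the difference $z$ of two solutions lies in $\mathbb M$ by the first condition and in $\mathbb K_{j-1}$ by the second, so $Az=\Pi Az=0$.

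**Theorem 4** (cf. [10, Theorem 21 and Corollary 22]). *For the generalized iterate just defined,*

$$\mathcal N(V_j^*\widetilde S)=\mathcal N(\widetilde S)=\mathcal N(S).$$

*Hence $V_j^*\widetilde S$ and $V_j^*S$ have the same rank, and $\widetilde X_j^{(F)}=X_{j-1}^{(G)}$ if and only if $X_j^{(G)}=X_{j-1}^{(G)}$.*

*Proof.* If $Sc=0$, then $Fc\perp A\mathbb K_j$ by (3). So $s=0$ satisfies (4), and $\widetilde Sc=0$.

Now let $s=\widetilde Sc$ and suppose $V_j^*s=0$. Then $s\in\mathbb K_{j-1}$, so $\Pi As=As\perp Fc$. Testing the first condition in (4) against $As$ gives $s=0$. That condition then reads $Fc\perp A\mathbb K_j$, so $Sc=0$. ∎

For the next result, suppose $\dim\mathbb K_j=jL$. Choose $U\in\mathbb C^{n\times L}$ with orthonormal columns spanning $\mathbb U$ such that the Hermitian matrix $U^*PU$ is diagonal. Write

$$U^*PU=\mathcal C^2,\qquad \mathcal C=\operatorname{diag}(\cos\theta_i),\qquad \mathcal S=\operatorname{diag}(\sin\theta_i),\qquad \Gamma=U^*F, \tag{5}$$

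with $\theta_i\in[0,\pi/2]$. The $\theta_i$ are the principal angles between $\mathbb U$ and $A\mathbb K_j$, since their cosines are the singular values of $PU$; see [3]. By Lemma 1, $F=U\Gamma$ and $\Gamma$ is nonsingular.

**Theorem 5** (cf. [10, Theorem 24]). *If there is no breakdown before iteration $j$ and $H_j$ is nonsingular, then*

$$X_j^{(G)}=X_j^{(F)}\,\Gamma^{-1}\mathcal C^2\Gamma+X_{j-1}^{(G)}\,\Gamma^{-1}\mathcal S^2\Gamma .$$

*Proof.* The map $\Pi A$ on $\mathbb K_j$ has matrix $H_j$ and is therefore invertible. The matrix $D=W_jH_j^{-1}W_j^*U$ satisfies $\Pi AD=U$.

The FOM condition says that $\Pi A(X_j^{(F)}-X_{j-1}^{(G)})=F=U\Gamma$. Since $P$ is Hermitian and fixes every vector of $A\mathbb K_{j-1}$, the matrix $PU$ is orthogonal to $A\mathbb K_{j-1}$. Thus $\Pi PU=UU^*PU=U\mathcal C^2$, and (3) gives $\Pi AS=U\mathcal C^2\Gamma$. Inverting $\Pi A$ yields

$$X_j^{(F)}-X_{j-1}^{(G)}=D\Gamma\qquad\text{and}\qquad X_j^{(G)}-X_{j-1}^{(G)}=D\mathcal C^2\Gamma. \tag{6}$$

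Eliminate $D$ and use $\mathcal C^2+\mathcal S^2=I$. ∎

### 3.2. The case in which dependent vectors are replaced

Suppose now that $F_0$ has rank $L$ and that dependent Arnoldi vectors are replaced by new orthonormal vectors, so every $V_i$ has $L$ columns. Here $\mathbb K_i$ denotes $\mathcal R(W_i)$, which need not be a Krylov subspace. The standing assumption and all definitions, including (5), refer to these spaces.

The Arnoldi relation still gives $A\mathbb K_{j-1}\subseteq\mathbb K_j$. Hence $\dim\mathbb U=L$ and $\mathcal R(F)\subseteq\mathbb U$, but this inclusion may be strict.

**Theorem 6.** *In this setting, let $\operatorname{rank}F=L-p$ and $\operatorname{rank}H_j=(j-1)L+r$. Then $S$, $V_j^*S$, $\widetilde S$ and $V_j^*\widetilde S$ have the same null space, and*

$$r-p\le\operatorname{rank}S\le r.$$

*If $H_j$ is nonsingular, then $X_j^{(F)}-X_j^{(G)}=D\mathcal S^2\Gamma$, where $D=W_jH_j^{-1}W_j^*U$.*

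*Proof.* The proofs of the null space identities and of (6) use Lemma 1 only through the inclusion $\mathcal R(F)\subseteq\mathbb U$, so they still apply. Subtracting the two equations in (6) gives the last claim.

As in Theorem 2, the kernel of $P$ on $\mathbb U$ is $W_j\,\mathcal N(H_j^*)$, which has dimension $L-r$. So $\dim P\mathbb U=r$. By (3), $\mathcal R(AS)$ is the image under $P$ of a subspace of codimension $p$ in $\mathbb U$, and the inequalities follow. ∎

It is asserted in [10, Section 3.4] that the rank characterization persists after replacement. Section 4.3 shows that $\operatorname{rank}S<r$ can occur.

### 3.3. Principal angles and the CS-decomposition

The sines and cosines in Theorem 5 belong to principal angles by construction. In [10] they are defined through the QR-factorization of $\overline H_j$. We now check that the two definitions agree.

Suppose $W_{j+1}$ has $(j+1)L$ columns, with or without replacements. The factorizations $\overline Q_i\overline H_i=\begin{bmatrix}R_i\\0\end{bmatrix}$ are built from $\overline Q_0=I_L$ by unitary updates

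$$\overline Q_j=\begin{bmatrix}I_{(j-1)L}&&\\&Q^{(11)}&Q^{(12)}\\&Q^{(21)}&Q^{(22)}\end{bmatrix}\begin{bmatrix}\overline Q_{j-1}&\\&I_L\end{bmatrix}.$$

The cosines of the CS-decomposition of the $j$th update are the singular values of the $L\times L$ block $Q^{(11)}$.

**Theorem 7** (cf. [10, Theorem 28]). *The singular values of $Q^{(11)}$ are the cosines of the principal angles between $\mathbb U$ and $A\mathbb K_j$. If there is no breakdown before iteration $j$, these are the principal angles between $\mathcal R(F)$ and $A\mathbb K_j$.*

*Proof.* For $i\le j$ we have $AW_i=W_{i+1}\overline Q_i^*\begin{bmatrix}R_i\\0\end{bmatrix}$. So the first $iL$ columns of $W_{i+1}\overline Q_i^*$ are an orthonormal basis of $A\mathbb K_i$.

For $i=j-1$ this gives $W_j\overline Q_{j-1}^*=[\Psi_0,\ U_0]$ with $\mathcal R(\Psi_0)=A\mathbb K_{j-1}$ and $\mathcal R(U_0)=\mathbb U$. For $i=j$ it gives the orthonormal basis $[\Psi_0,\ \Psi_1]$ of $A\mathbb K_j$, where

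$$\Psi_1=U_0Q^{(11)*}+V_{j+1}Q^{(12)*}.$$

Therefore $PU_0=\Psi_1\Psi_1^*U_0=\Psi_1Q^{(11)}$, which has the same singular values as $Q^{(11)}$. The second statement follows from Lemma 1. ∎

To recover the formulas as written in [10], take a singular value decomposition $Q^{(11)}=\mathcal U_1\mathcal C\mathcal V_1^*$ and choose $U=U_0\mathcal V_1$ in (5). For nonsingular $H_j$, the notation of that paper is

$$\overline Q_{j-1}H_j=\begin{bmatrix}R_{j-1}&Z_j\\0&\widehat M_j\widehat Y_2\end{bmatrix},\qquad \widehat C_j=\widehat M_j^*U_0^*F,\qquad \mathcal Q=\widehat M_j^*\mathcal V_1,$$

with $\widehat M_j$ unitary. Since $\overline Q_{j-1}W_j^*U=\begin{bmatrix}0\\\mathcal V_1\end{bmatrix}$, we obtain

$$\Gamma=\mathcal Q^*\widehat C_j\qquad\text{and}\qquad D=W_j\begin{bmatrix}-R_{j-1}^{-1}Z_j\\I\end{bmatrix}\widehat Y_2^{-1}\mathcal Q .$$

With these substitutions, Theorem 5 is [10, Theorem 24]. The last claim of Theorem 6 is [10, Theorem 25], where the minus sign in $D$ is omitted.

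## 4. Examples

In each example $X_0=0$, $j=2$, and $A$ is nonsingular. We use the matrices

$$A_1=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad A_3=\begin{bmatrix}1&1&0\\1&1&1\\0&1&0\end{bmatrix}.$$

### 4.1. Projection and intersection

Let $A=\operatorname{diag}(A_1,A_2)$ and $B=[e_1,e_4]$. Then $V_i=[e_i,e_{i+3}]$ for $i=1,2,3$, so there is no breakdown through iteration 2. Up to a permutation, $H_2$ is the direct sum of the leading $2\times2$ blocks of $A_1$ and $A_2$. It has rank 3, so $r=1$. The iterates and the update are

$$X_1^{(G)}=\big[\tfrac12e_1,\ 0\big],\qquad X_2^{(G)}=\big[\tfrac13(2e_1-e_2),\ 0\big],\qquad S=\big[\tfrac16(e_1-2e_2),\ 0\big].$$

Thus $\operatorname{rank}(V_2^*S)=1$, as Corollary 3 requires, while $\mathcal R(S)\cap\mathcal R(V_2)=\{0\}$. With a literal intersection, the forward implication of (1) would fail for $r=1$ and the backward implication for $r=0$.

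### 4.2. The choice of generalized FOM iterate

Let $A=A_3$ and $B=e_1$. Then $W_2=[e_1,e_2]$, and every entry of $H_2$ equals 1. GMRES stagnates with $X_2^{(G)}=X_1^{(G)}=\frac12e_1$.

The least squares solutions of $H_2y=e_1$ are the vectors with $y_1+y_2=\frac12$. Minimizing $|y_2|$ returns $X_1^{(G)}$, in agreement with Theorem 4. The Moore–Penrose solution gives $\frac14(e_1+e_2)$ instead.

### 4.3. Replacement of a dependent vector

Let $A=\operatorname{diag}(A_1,I_3)$ and $B=[e_1,e_4]$. The second system is solved at iteration 1, and $Ae_4=e_4$ is a dependent vector. Replacing it with $e_5$ gives $V_2=[e_2,e_5]$.

Now $H_2$ is nonsingular, so $r=2$, and $p=1$. The update is again $S=[\frac16(e_1-2e_2),\ 0]$, of rank $1=r-p$. Hence (1) does not extend to this setting, and the lower bound in Theorem 6 is attained.

## 5. Conclusions

The rank characterization of block GMRES stagnation is the rank–nullity theorem for the orthogonal projection of the previous residual space into $A\mathbb K_j$. The image of this map describes the GMRES update, and its kernel describes the singularity of the FOM matrix. When there is no breakdown and $H_j$ is nonsingular, its singular values are the cosines that relate the two iterates. The rank formula survives the removal of dependent Arnoldi vectors. If they are replaced, the residual may no longer span $\mathbb U$, and the equality weakens to the bounds of Theorem 6.
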